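\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newcommand{\iv}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\comp}[1]{\langle #1\rangle}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\GS}{\mathrm{GS}}
\newcommand{\Hl}{\mathrm{H}}
\newcommand{\pre}{\mathrm{pre}}
\DeclareMathOperator{\Mag}{mag}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newtheorem{example}{Example}

\begin{document}

\title{An Endpoint Operator for Interval Linear Equations\\ with a General Midpoint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hlad\'{\i}k's generalization of the interval Gauss--Seidel operator requires the midpoint matrix to be the identity. We introduce an operator for all interval H-matrices. Its basic limit enclosure is computable in polynomial time and lies inside the enclosures of Hlad\'{\i}k, of Ning and Kearfott, and of the Gauss--Seidel method. For strongly regular systems, it yields a limit enclosure inside the hull of the system preconditioned by the midpoint inverse. If only $k$ columns of the midpoint of an H-matrix have a nonzero off-diagonal entry, then at most $2^{k+1}$ fixed points determine a component of the exact hull. We also prove a dichotomy. For any class of midpoint patterns closed under taking subgraphs, the hull of regular systems is polynomially computable if $k$ is bounded on the class, and NP-hard otherwise.
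\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A linear system whose data are known only up to intervals has a whole set of solutions, and the basic task is to bound this set by a box. The smallest such box is NP-hard to compute \cite{RohKre1995}, and exact algorithms \cite{Jan1997,Roh1989,Sha1995} may take exponential time. The classical tractable cases include M-matrices \cite{BarNud1974,Neu1990} and matrices with a diagonal midpoint \cite{Han1992,NinKea1997,Roh1993}; see the surveys \cite{Hla2017,HorHla2017}, and \cite{ColSte2026} for recent work on tridiagonal systems. Enclosure methods for other systems can be found in \cite{Bea1998,Hla2012,HlaHor2014,MinSek2015,Neu1990,Neu1999}. Our starting point is the operator of Hlad\'{\i}k \cite{Hla2014}, which needs the identity midpoint. Removing this assumption is posed as a problem in that paper.

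Bold letters denote intervals, interval vectors (boxes) and interval matrices. An interval matrix $\iv{A}=[\ul{A},\ol{A}]$ has midpoint, radius and magnitude
$$
A^c:=\tfrac12(\ul{A}+\ol{A}),\quad A^\Delta:=\tfrac12(\ol{A}-\ul{A}),\quad
\Mag(\iv{A}):=\max(|\ul{A}|,|\ol{A}|).
$$
Maxima, absolute values and inequalities are taken entrywise. The distance of two boxes is the vector $q(\iv{x},\iv{z}):=\max(|\ul{x}-\ul{z}|,|\ol{x}-\ol{z}|)$. Real numbers are identified with degenerate intervals. We write $e$ for the vector of ones, $e_i$ for the $i$th unit vector, and $A_{SN}$ for the submatrix with rows in $S$ and columns in $N$. We put $\sgn(0):=1$.

Let $\iv{A}x=\iv{b}$ be a system of $n$ equations in $n$ unknowns. Its solution set $\Sigma$ consists of all $x$ such that $Ax=b$ for some $A\in\iv{A}$ and $b\in\iv{b}$. By the Oettli--Prager theorem \cite{OetPra1964},
\begin{align}\label{eqOP}
x\in\Sigma\quad\Longleftrightarrow\quad |A^cx-b^c|\leq A^\Delta|x|+b^\Delta.
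\end{align}
The matrix $\iv{A}$ is \emph{regular} if all its members are nonsingular. Then there is a smallest box containing $\Sigma$, the \emph{hull} $\iv{\Sigma}$. The matrix is \emph{strongly regular} if $A^c$ is nonsingular and $\rho(|(A^c)^{-1}|A^\Delta)<1$, where $\rho$ is the spectral radius.

The comparison matrix $\comp{\iv{A}}$ has diagonal entries $\min\{|a|;\,a\in\iv{a}_{jj}\}$ and off-diagonal entries $-\Mag(\iv{a}_{jl})$. We call $\iv{A}$ an \emph{H-matrix} if $M:=\comp{\iv{A}}^{-1}$ exists and is nonnegative. No diagonal entry of an H-matrix contains zero. After multiplying some equations by $-1$, we therefore always assume that an H-matrix has $\ul{a}_{jj}>0$ for all $j$. Write
$$
\comp{\iv{A}}=D(I_n-P),
$$
where $D$ is diagonal with entries $\ul{a}_{jj}$. Then $P\geq0$, and the H-matrix property is equivalent to $\rho(P)<1$ \cite{Neu1990}. The interval Gauss--Seidel operator, in its Jacobi form, is
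$$
\Gamma_j(\iv{x}):=\frac{\iv{b}_j-\sum_{l\neq j}\iv{a}_{jl}\iv{x}_l}{\iv{a}_{jj}},\quad j=1,\dots,n.
$$
Every interval occurs once in this expression, so $\Gamma_j(\iv{x})$ is the exact range of the corresponding real expression. Hence for every $v\geq0$,
\begin{align}\label{eqLip}
\iv{z}\subseteq\iv{x}+[-v,v]\quad\Longrightarrow\quad
\Gamma(\iv{z})\subseteq\Gamma(\iv{x})+[-Pv,Pv].
\end{align}
The iterates of $\Gamma$ converge from any box to an enclosure $\iv{x}^{\GS}$ of $\Sigma$. For interval M-matrices, this enclosure is the hull \cite{BarNud1974,Neu1990}.

To recall the other known bounds, put
$$
u:=M\Mag(\iv{b}),\qquad \alpha_i:=\ul{a}_{ii}-1/M_{ii}\geq0,
$$
and for $\gamma_i\in[0,\alpha_i]$ define
\begin{align}\label{eqH}
\iv{x}^{\Hl}_i(\gamma_i):=
\frac{\iv{b}_i+\bigl(\sum_{j\neq i}\Mag(\iv{a}_{ij})u_j-\gamma_iu_i\bigr)[-1,1]}
{\iv{a}_{ii}+\gamma_i[-1,1]}.
\end{align}
The first result extends the Hansen--Bliek--Rohn formula to H-matrices.

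\begin{theorem}[Ning--Kearfott \cite{NinKea1997}, Neumaier \cite{Neu1999}]\label{thmNK}
If $\iv{A}$ is an H-matrix, then $\iv{\Sigma}_i\subseteq\iv{x}^{\Hl}_i(\alpha_i)$ for all $i$. Equality holds if $A^c$ is diagonal.
\end{theorem}

\begin{theorem}[Hlad\'{\i}k \cite{Hla2014}]\label{thmHla}
If $A^c=I_n$ and $\rho(A^\Delta)<1$, then $\iv{\Sigma}_i\subseteq\iv{x}^{\Hl}_i(\gamma_i)$ for all $i$ and all $\gamma_i\in[0,\alpha_i]$.
\end{theorem}

In \cite{Hla2014}, the numbers $u_j$ in the sum in \eqref{eqH} may be replaced by $\Mag(\iv{x}_j)$ for any box $\iv{x}\supseteq\Sigma$. Since $\Mag(\iv{\Sigma})=u$ when $A^c=I_n$, the form above is the tightest instance of that operator.

Formula \eqref{eqH} sees only the magnitudes of the off-diagonal entries. Preconditioning makes their midpoints zero, but in general it enlarges the solution set. Our main result, Theorem~\ref{thmMain}, works with the midpoint as it is. It implies Theorems~\ref{thmNK} and~\ref{thmHla}, and its enclosure can be narrower than \eqref{eqH}, than $\iv{x}^{\GS}$ and than the hull of the preconditioned system by an arbitrarily large factor. Theorem~\ref{thmSR} carries the operator over to all strongly regular systems. Theorem~\ref{thmDich} determines how far the assumption of a diagonal midpoint can be relaxed, in terms of zero patterns, before the hull becomes NP-hard.

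Several ingredients are borrowed. Sign vectors, and their selection by the signs of a row of the inverse matrix, come from Rohn \cite{Roh1989}. Restricting one unknown and bounding the others is the idea behind Shary's method \cite{Sha1995} and shaving \cite{HlaHor2014}. The third part of the proof of Theorem~\ref{thmMain} adapts Neumaier's derivation of Theorem~\ref{thmNK}. Auxiliary unknowns similar to those of Section~\ref{ssPre} were used by Neumaier and Pownuk \cite{NeuPow2007}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Endpoint operator}

Let $\iv{A}$ be an H-matrix. The \emph{endpoint operator} performs a Gauss--Seidel step and then keeps only one endpoint of selected components. For $y\in\{0,\pm1\}^n$, it is defined by
$$
\Gamma^y_j(\iv{x}):=
\begin{cases}
\max\Gamma_j(\iv{x})&\text{if }y_j=1,\\
\Gamma_j(\iv{x})&\text{if }y_j=0,\\
\min\Gamma_j(\iv{x})&\text{if }y_j=-1.
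\end{cases}
$$
This operator is not inclusion monotone in general, but \eqref{eqLip} still gives
\begin{align}\label{eqContr}
q(\Gamma^y(\iv{x}),\Gamma^y(\iv{z}))\leq q(\Gamma(\iv{x}),\Gamma(\iv{z}))\leq Pq(\iv{x},\iv{z}).
\end{align}
There are $\omega>0$ and $\kappa<1$ with $P\omega\leq\kappa\omega$; for instance, take $\omega=Me$. So $\Gamma^y$ is a contraction in a weighted maximum metric, and its iterates converge from any box to a unique fixed point $\iv{x}^y$. By \eqref{eqContr} and the triangle inequality, every box $\iv{x}$ satisfies
\begin{align}\label{eqPost}
q(\iv{x}^y,\iv{x})\leq(I_n-P)^{-1}q(\Gamma^y(\iv{x}),\iv{x})=MD\,q(\Gamma^y(\iv{x}),\iv{x}).
\end{align}
If $y_j\neq0$, then $\iv{x}^y_j$ is a real number, written $x^y_j$. The two extreme cases are known: $\iv{x}^0=\iv{x}^{\GS}$, and for $y\in\{\pm1\}^n$ we get Rohn's extreme solutions \cite{Roh1989}. We use the vectors $y$ in between.

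A set $Y\subseteq\{0,\pm1\}^n$ is a \emph{cover for $i$} if $y_i=1$ for all $y\in Y$, and for every $A\in\iv{A}$ there is $y\in Y$ with
\begin{align}\label{eqCover}
y_j(A^{-1})_{ij}\geq0,\quad j=1,\dots,n.
\end{align}
Every $A\in\iv{A}$ is a positive diagonal matrix times $I_n-B$ with $|B|\leq P$. All principal submatrices of $B$ have spectral radius less than one, so the principal minors of $A$ are positive and $(A^{-1})_{ii}>0$. Therefore, for every index set $S\ni i$, the set $Y_S$ of all $y\in\{0,\pm1\}^n$ with support $S$ and $y_i=1$ is a cover for $i$. In particular, $\{e_i\}$ is a cover. Define
$$
\iv{h}_i(Y):=\Bigl[\,\min_{y\in Y}x^{-y}_i,\ \max_{y\in Y}x^{y}_i\,\Bigr],\qquad
\iv{h}_i:=\iv{h}_i(\{e_i\})=[x_i^{-e_i},x_i^{e_i}].
$$
We call $\iv{h}$ the \emph{basic enclosure}. Finally, let $E$ be the matrix $|A^c|$ with its diagonal set to zero, and let $K$ be the set of indices of the nonzero columns of $E$.

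\begin{theorem}\label{thmMain}
Let $\iv{A}$ be an H-matrix with positive diagonal, and let $Y$ be a cover for $i$. Then
\begin{align}\label{eqChain}
\iv{\Sigma}_i\subseteq\iv{h}_i(Y)\subseteq\iv{h}_i\subseteq\iv{x}^{\GS}_i\cap\iv{x}^{\Hl}_i(\gamma_i)
\end{align}
for every $\gamma_i\in[0,\alpha_i]$. If $S$ is contained in the support of every $y\in Y$, then
\begin{align}\label{eqOver}
q(\iv{h}_i(Y),\iv{\Sigma}_i)\leq2\sum_{j\notin S}(ME)_{ij}\,(x^{\GS}_j)^\Delta
\leq2\sum_{j\notin S}(ME)_{ij}\,u_j.
\end{align}
In particular, $\iv{h}_i(Y_S)=\iv{\Sigma}_i$ for $S=K\cup\{i\}$.
\end{theorem}

\begin{proof}
We divide the proof into four parts. Note that $\iv{x}^y\subseteq\Gamma(\iv{x}^y)$ for every $y$.

1) We show that $\iv{\Sigma}_i\subseteq\iv{h}_i(Y)$. Let $Ax=b$ with $A\in\iv{A}$ and $b\in\iv{b}$, and take $y\in Y$ satisfying \eqref{eqCover}. For $z\in\iv{x}^y$, put
$$
\varphi_j(z):=\Bigl(b_j-\sum_{l\neq j}a_{jl}z_l\Bigr)\Big/a_{jj}\ \in\ \Gamma_j(\iv{x}^y).
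$$
Consider the map that replaces $z_j$ by $\varphi_j(z)$ if $y_j=0$ and keeps the other components. It maps the box $\iv{x}^y$ continuously into itself, so it has a fixed point $z\in\iv{x}^y$. The residual $r:=Az-b$ has components $r_j=a_{jj}(z_j-\varphi_j(z))$. If $y_j=0$, then $r_j=0$. Otherwise $z_j$ is the endpoint of $\Gamma_j(\iv{x}^y)$ selected by $y_j$, and so $y_jr_j\geq0$. By \eqref{eqCover},
$$
x^y_i-x_i=z_i-x_i=\sum_{j:\,y_j\neq0}(A^{-1})_{ij}r_j\geq0.
$$
The same argument for $\iv{x}^{-y}$ gives $y_jr_j\leq0$, whence $x^{-y}_i\leq x_i$.

2) We show that $\iv{h}_i(Y)\subseteq\iv{h}_i$. Let a box $\iv{x}$ and a number $t$ satisfy
\begin{align}\label{eqSuper}
\iv{x}_i=t,\qquad\max\Gamma_i(\iv{x})\leq t,\qquad\Gamma_j(\iv{x})\subseteq\iv{x}_j\quad(j\neq i).
\end{align}
We claim that $x^y_i\leq t$ whenever $y_i\neq0$. Suppose that $x^y_i>t$, and let $v\geq0$ be the least vector with $\iv{x}^y\subseteq\iv{x}+[-v,v]$. Both $i$th components are real numbers, so $v_i=x^y_i-t>0$. By \eqref{eqLip},
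$$
\iv{x}^y\subseteq\Gamma(\iv{x}^y)\subseteq\Gamma(\iv{x})+[-Pv,Pv].
$$
Together with \eqref{eqSuper}, this gives $v_j\leq(Pv)_j$ for $j\neq i$, and $x^y_i\leq t+(Pv)_i$. Thus $v\leq Pv$. Since $\rho(P)<1$, we get $v=0$, a contradiction.

The box $\iv{x}^{e_i}$ satisfies \eqref{eqSuper}, so $x^y_i\leq x^{e_i}_i$ for all $y\in Y$. Replacing $\iv{b}$ by $-\iv{b}$ turns $\iv{x}^y$ into $-\iv{x}^{-y}$, which settles the left endpoints.

3) We show the last inclusion in \eqref{eqChain}. For any $y$, applying the inclusion monotone map $\Gamma$ repeatedly to $\iv{x}^y\subseteq\Gamma(\iv{x}^y)$ yields $\iv{x}^y\subseteq\iv{x}^{\GS}$. Hence $\iv{h}_i\subseteq\iv{x}^{\GS}_i$.

Next, let $v$ be any vector with $\comp{\iv{A}}v\leq\Mag(\iv{b})$. Then $g:=\comp{\iv{A}}(u-v)\geq0$, so $u-v=Mg\geq0$ and $g_i\leq(u_i-v_i)/M_{ii}$. It follows that
$$
\sum_{j\neq i}\Mag(\iv{a}_{ij})(u_j-v_j)=\ul{a}_{ii}(u_i-v_i)-g_i
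\geq\alpha_i(u_i-v_i)\geq\gamma_i(u_i-v_i).
$$
With $\beta:=\sum_{j\neq i}\Mag(\iv{a}_{ij})u_j-\gamma_iu_i$, this reads
\begin{align}\label{eqBeta}
\sum_{j\neq i}\Mag(\iv{a}_{ij})v_j\leq\beta+\gamma_iv_i.
\end{align}
The choice $v=0$ shows that $\beta\geq0$. Taking magnitudes in $\iv{x}^y\subseteq\Gamma(\iv{x}^y)$ shows that $v=\Mag(\iv{x}^y)$ is also a permitted choice. In particular,
\begin{align}\label{eqMagU}
\Mag(\iv{x}^y)\leq u\quad\text{for all }y\in\{0,\pm1\}^n.
\end{align}
Now let $y=\pm e_i$ and $t:=x^y_i\in\Gamma_i(\iv{x}^y)$, so that $v_i=|t|$. By \eqref{eqBeta}, we have $a_{ii}t=b_i+\theta(\beta+\gamma_i|t|)$ for some $a_{ii}\in\iv{a}_{ii}$, $b_i\in\iv{b}_i$ and $\theta\in[-1,1]$. Since $\gamma_i<\ul{a}_{ii}$,
$$
t=\frac{b_i+\theta\beta}{a_{ii}-\theta\gamma_i\sgn(t)}\in\iv{x}^{\Hl}_i(\gamma_i).
$$
So both endpoints of $\iv{h}_i$ lie in $\iv{x}^{\Hl}_i(\gamma_i)$.

4) We show \eqref{eqOver}. Let $y\in Y\cup(-Y)$ and $\iv{x}:=\iv{x}^y$, and let $z$ be a vertex of $\iv{x}$ with $|z|=\Mag(\iv{x})$. Each $z_j$ is an endpoint of $\Gamma_j(\iv{x})$, so $z=\Gamma^{y'}(\iv{x})$ for some $y'\in\{\pm1\}^n$. For $l\neq j$, we have
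$$
\iv{a}_{jl}\iv{x}_l\subseteq a^c_{jl}\iv{x}_l+a^\Delta_{jl}|z_l|[-1,1]
\subseteq\iv{a}_{jl}z_l+2E_{jl}x^\Delta_l[-1,1].
$$
Therefore
$$
\Gamma(z)\subseteq\Gamma(\iv{x})\subseteq\Gamma(z)+2D^{-1}Ex^\Delta[-1,1].
$$
Comparing the endpoints selected by $y'$ gives $|\Gamma^{y'}(z)-z|\leq2D^{-1}Ex^\Delta$, and \eqref{eqPost} yields
$$
|x^{y'}-z|\leq2MEx^\Delta.
$$
The real vector $x^{y'}$ lies in $\Gamma(x^{y'})$. So it satisfies each equation for some choice of the coefficients of that equation, that is, $x^{y'}\in\Sigma$. Consequently, $x^y_i=z_i$ is within $2(MEx^\Delta)_i$ of a point of $\iv{\Sigma}_i$. Here $x^\Delta_j=0$ for $j\in S$, and $x^\Delta_j\leq(x^{\GS}_j)^\Delta\leq u_j$ for all $j$ by part 3). Together with part 1), this proves \eqref{eqOver}. If $K\subseteq S$, then the columns of $ME$ outside $S$ vanish, and the bound is zero.
\end{proof}

If $A^c$ is diagonal, then $K=\emptyset$ and $\iv{h}=\iv{\Sigma}$. The same is true for M-matrices, because $\iv{h}\subseteq\iv{x}^{\GS}$. Thus one operator is exact in both classical cases. Theorem~\ref{thmHla} and the inclusion of Theorem~\ref{thmNK} are contained in \eqref{eqChain}. For a diagonal midpoint, the estimates of part 3) with $\gamma_i=\alpha_i$ are equalities, since $g_j=0$ for $j\neq i$, and $\iv{h}_i$ reduces to the Ning--Kearfott formula.

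One step of $\Gamma^y$ costs $\mathcal{O}(n^2)$ operations, and \eqref{eqPost} turns any iterate into a guaranteed bound. The whole box $\iv{h}$ needs $2n$ fixed points, so it is more expensive than $\iv{x}^{\GS}$. It is nevertheless polynomially computable, however slowly the iteration converges.

\begin{proposition}\label{propLP}
For an H-matrix and rational data, each endpoint of $\iv{h}$ is the optimal value of a linear program with $\mathcal{O}(n^2)$ variables and constraints. Hence $\iv{h}$ is computable exactly in polynomial time.
\end{proposition}

\begin{proof}
By part 2) of the previous proof, $x_i^{e_i}$ is the least $t$ for which some box satisfies \eqref{eqSuper}. Take the endpoints $\ul{x}\leq\ol{x}$ as variables, with $\ul{x}_i=\ol{x}_i=t$. The condition $\max\Gamma_j(\iv{x})\leq\ol{x}_j$ holds if and only if there are numbers $w_{jl}$, $l\neq j$, with
\begin{align*}
\ol{b}_j+\sum_{l\neq j}w_{jl}&\leq a\ol{x}_j&&\text{for }a\in\{\ul{a}_{jj},\ol{a}_{jj}\},\\
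w_{jl}&\geq-a\xi&&\text{for }a\in\{\ul{a}_{jl},\ol{a}_{jl}\},\ \xi\in\{\ul{x}_l,\ol{x}_l\}.
\end{align*}
These constraints are linear. The conditions $\min\Gamma_j(\iv{x})\geq\ul{x}_j$, $j\neq i$, are expressed in the same way. The left endpoint is obtained from the system with right-hand side $-\iv{b}$.
\end{proof}

\subsection{Comparison to the hull of the preconditioned system}\label{ssPre}

Now let $\iv{A}$ be strongly regular, but not necessarily an H-matrix, and put $C:=(A^c)^{-1}$. Let $\iv{\Sigma}^{\pre}$ be the hull for the preconditioned system $(C\iv{A})x=C\iv{b}$. No method that encloses the solution set of this system, including the magnitude method of \cite{Hla2014}, can return less than $\iv{\Sigma}^{\pre}$.

We use instead the augmented system
\begin{align}\label{eqAug}
\begin{pmatrix}I_n&-C\\{}[-A^\Delta,A^\Delta]&I_n\end{pmatrix}
\begin{pmatrix}x\\r\end{pmatrix}
=\begin{pmatrix}Cb^c\\{}[-b^\Delta,b^\Delta]\end{pmatrix}.
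\end{align}
Its first block row says $r=A^cx-b^c$. By \eqref{eqOP}, the $x$-parts of its solutions form exactly the set $\Sigma$. Denote
$$
G:=(I_n-|C|A^\Delta)^{-1},\qquad Z:=G|C|,\qquad
w:=b^\Delta+A^\Delta G(|Cb^c|+|C|b^\Delta).
$$

\begin{theorem}\label{thmSR}
Let $\iv{A}$ be strongly regular. Then the matrix of \eqref{eqAug} is an H-matrix. Let $i\leq n$, and let $\eta\in\{0,\pm1\}^n$ satisfy $\eta_j(A^{-1})_{ij}\geq0$ for all $j$ and all $A\in\iv{A}$. For $y:=(e_i,\eta)$, the fixed points of the endpoint operator of \eqref{eqAug} satisfy
$$
\iv{\Sigma}_i\subseteq[x_i^{-y},x_i^{y}]\subseteq\iv{\Sigma}^{\pre}_i,\qquad
q\bigl([x_i^{-y},x_i^{y}],\iv{\Sigma}_i\bigr)\leq2\sum_{j:\,\eta_j=0}Z_{ij}w_j.
$$
\end{theorem}

\begin{proof}
For the system \eqref{eqAug}, we have
$$
P=\begin{pmatrix}0&|C|\\A^\Delta&0\end{pmatrix},\qquad
E=\begin{pmatrix}0&|C|\\0&0\end{pmatrix}.
$$
Thus $\rho(P)^2=\rho(|C|A^\Delta)<1$. The first block row of $M$ is $(G,Z)$, that of $ME$ is $(0,Z)$, and the second block of $u$ is $w$. A member of the augmented matrix has lower left block $A-A^c$ with $A\in\iv{A}$, and the first block row of its inverse is $(A^{-1}A^c,A^{-1})$. As the diagonal of this inverse is positive, $\{y\}$ is a cover for $i$. Theorem~\ref{thmMain} now gives the estimate and the inclusions $\iv{\Sigma}_i\subseteq[x_i^{-y},x_i^y]\subseteq\iv{h}_i$.

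It remains to show that $\iv{h}_i\subseteq\iv{\Sigma}^{\pre}_i$. Let $(\iv{x},\iv{r})$ be the fixed point for one of the vectors $\pm(e_i,0)$, and let $z$ be a vertex of $\iv{x}$ with $|z|=\Mag(\iv{x})$. Then $\iv{r}$ has midpoint zero and radius $A^\Delta|z|+b^\Delta$. Each $z_j$ is an endpoint of $(Cb^c+C\iv{r})_j$, so
$$
|z-Cb^c|=|C|A^\Delta|z|+|C|b^\Delta.
$$
By \eqref{eqOP}, the vector $z$ solves the preconditioned system. Its $i$th component is the endpoint of $\iv{h}_i$ under consideration.
\end{proof}

The choice $\eta=0$ is always allowed, and a better one is cheap. The Neumann series gives $|A^{-1}-C|\leq Z-|C|$ for all $A\in\iv{A}$, so we may take
\begin{align}\label{eqTest}
\eta_j:=\begin{cases}\sgn(C_{ij})&\text{if }Z_{ij}\leq2|C_{ij}|,\\0&\text{otherwise}.\end{cases}
\end{align}
If all signs are known, then Theorem~\ref{thmSR} gives the hull, in agreement with Rohn's result on inverse stable matrices \cite{Roh1989}. If some are unknown, two fixed points per component still suffice. The unknown signs need not be enumerated, and only they contribute to the error bound.

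\subsection{Numerical examples}

\begin{example}\label{exGap}
For $0<a<1$, consider
$$
\iv{A}=\begin{pmatrix}1&\frac a2[-1,1]&\frac a2[-1,1]\\-1&1&0\\-1&0&1\end{pmatrix},\qquad
\iv{b}=\begin{pmatrix}0\\1\\-1\end{pmatrix}.
$$
This is an H-matrix, with $\rho(P)=\sqrt a$, $u=(a,1,1)^T/(1-a)$ and $\alpha_1=a$. For every $\gamma_1\in[0,a]$, we get
$$
\iv{x}^{\GS}_1=\iv{x}^{\Hl}_1(\gamma_1)=\iv{\Sigma}^{\pre}_1=\frac{a}{1-a}[-1,1].
$$
Started from zero, the operator $\Gamma^{e_1}$ reaches its fixed point $(a,a+1,a-1)^T$ in three steps, and $\Gamma^{-e_1}$ reaches $(-a,1-a,-1-a)^T$. Since $K=\{1\}$,
$$
\iv{h}_1=\iv{\Sigma}_1=[-a,a].
$$
The other three intervals are wider by the factor $1/(1-a)$, which is unbounded as $a\to1$.
\end{example}

\begin{example}
The following data are taken from \cite{Hla2014}:
$$
\iv{A}=\begin{pmatrix}[-4,-2]&[8,10]\\{}[2,4]&[4,6]\end{pmatrix},\qquad
\iv{b}=\begin{pmatrix}[-6,-4]\\{}[-10,-8]\end{pmatrix}.
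$$
The matrix is strongly regular, but it is not an H-matrix. The best enclosure available after preconditioning is
$$
\iv{\Sigma}^{\pre}=\bigl([-\tfrac{38}{11},-\tfrac25],\ [-\tfrac{21}{11},-\tfrac7{17}]\bigr)^T.
$$
The test \eqref{eqTest} gives $\eta=(0,1)$ for $i=1$ and $\eta=(1,0)$ for $i=2$. With these vectors, Theorem~\ref{thmSR} tightens both components, to
$$
\bigl([-\tfrac{38}{11},-\tfrac12],\ [-\tfrac{13}{8},-\tfrac7{17}]\bigr)^T.
$$
Cramer's rule shows that the remaining two signs are constant as well. Using them, we obtain $\iv{\Sigma}=([-3,-\frac12],\,[-\frac{13}8,-\frac8{13}])^T$.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Endpoint method}

Let $\iv{A}$ be an H-matrix again, and put $k:=|K|$. By Theorem~\ref{thmMain}, each component of the hull is determined by at most $2^{k+1}$ fixed points. These can be found in dimension at most $k+1$, because the unknowns outside $K$ affect the others only through their magnitudes. For $K=\emptyset$, this observation underlies the magnitude method \cite{Hla2014}.

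Fix $i$, put $S:=K\cup\{i\}$, and let $N$ be the complement of $S$. For $s\in\R^S$, define
\begin{align}\label{eqXi}
\xi(s):=\comp{\iv{A}_{NN}}^{-1}\Mag(\iv{b}_N-\iv{A}_{NS}s).
\end{align}
For $y$ with support $S$, let $\Phi^y(s)\in\R^S$ be the $S$-part of $\Gamma^y$ evaluated at the box with $S$-part $s$ and $N$-part $[-\xi(s),\xi(s)]$. Explicitly, $\Phi^y_j(s)$ is the endpoint selected by $y_j$ of
\begin{align}\label{eqPhi}
\frac{\iv{b}_j-\sum_{l\in S\setminus\{j\}}\iv{a}_{jl}s_l
+\bigl(V\Mag(\iv{b}_N-\iv{A}_{NS}s)\bigr)_j[-1,1]}{\iv{a}_{jj}},
\end{align}
where $V:=A^\Delta_{SN}\comp{\iv{A}_{NN}}^{-1}$. The $(S,N)$ block of $M\comp{\iv{A}}=I_n$ gives $M_{SS}V=M_{SN}$. The matrix $M_{SS}$ is nonsingular, being the inverse of the Schur complement of $\comp{\iv{A}_{NN}}$. Thus a single inversion of order $n$ serves all indices $i$.

\begin{alg}\label{algEnd}
The input is a system with an H-matrix and a number of steps $m\geq1$.
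\begin{enumerate}
\item Compute $M$ and $u$. Choose $\omega>0$ and $\kappa<1$ with $P\omega\leq\kappa\omega$ and $\omega\geq u$.
\item For $i=1,\dots,n$, put $S:=K\cup\{i\}$ and do the following.
\begin{enumerate}
\item Compute $V=M_{SS}^{-1}M_{SN}$.
\item For every $y\in Y_S\cup(-Y_S)$, apply $\Phi^y$ to the zero vector $m$ times, obtaining $s^y$.
\item Return
$$
\iv{x}^*_i:=\Bigl[\,\min_{y\in Y_S}s^{-y}_i-\kappa^m\omega_i,\ \max_{y\in Y_S}s^y_i+\kappa^m\omega_i\,\Bigr].
$$
\end{enumerate}
\end{enumerate}
\end{alg}

\subsection{Properties}

For fixed $k$, the method converges linearly to the hull of the original system, at the price of one inversion and quadratic work per step.

\begin{proposition}\label{propAlg}
Algorithm~\ref{algEnd} takes $\mathcal{O}(n^3+2^k(k+1)mn^2)$ arithmetic operations. Its output satisfies $\iv{\Sigma}\subseteq\iv{x}^*$ and $q(\iv{x}^*,\iv{\Sigma})\leq2\kappa^m\omega$.
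\end{proposition}

\begin{proof}
Let $y$ have support $S$, and put $s^*:=x^y_S$ and $v:=\Mag(\iv{x}^y)$. The off-diagonal entries in the columns $N$ have midpoint zero. Taking magnitudes in $\iv{x}^y_j=\Gamma_j(\iv{x}^y)$ therefore gives
$$
\ul{a}_{jj}v_j=\Mag(\iv{b}_j-\iv{A}_{jS}s^*)+\sum_{l\in N\setminus\{j\}}a^\Delta_{jl}v_l,\quad j\in N.
$$
Hence $v_N=\xi(s^*)$, and $s^*$ is a fixed point of $\Phi^y$.

Let $|s-s^*|\leq\tau\omega_S$. Since $P_{NS}\omega_S\leq(I-P_{NN})\omega_N$, we have
$$
|\xi(s)-\xi(s^*)|\leq(I-P_{NN})^{-1}P_{NS}|s-s^*|\leq\tau\omega_N.
$$
By \eqref{eqContr}, $|\Phi^y(s)-s^*|\leq\tau\kappa\omega_S$. For $s=0$ we may take $\tau=1$ by \eqref{eqMagU}, so $|s^y_i-x^y_i|\leq\kappa^m\omega_i$. The assertions on $\iv{x}^*$ follow from $\iv{h}_i(Y_S)=\iv{\Sigma}_i$.

Step 1 costs $\mathcal{O}(n^3)$ operations. Each matrix $V$ costs $\mathcal{O}(|S|^2n)$, and each evaluation of $\Phi^y$ by \eqref{eqPhi} costs $\mathcal{O}(|S|n)$, where $|S|\leq k+1$.
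\end{proof}

We now show that $k$ is the right parameter. The \emph{midpoint pattern} of a square interval matrix is the directed graph on $\{1,\dots,n\}$ with an arc $l\to j$ whenever $l\neq j$ and $a^c_{jl}\neq0$. Thus $k$ is the number of vertices with an outgoing arc, and the Hansen--Bliek--Rohn case is that of no arcs. The pattern puts no restriction on $A^\Delta$ or $\iv{b}$.

\begin{theorem}\label{thmDich}
Let $\mathcal{G}$ be a class of loopless directed graphs closed under isomorphism and under deleting arcs and vertices. Consider the problem of computing $\iv{\Sigma}$ for rational systems whose matrix is regular and has its midpoint pattern in $\mathcal{G}$.
\begin{enumerate}
\item[(a)] If $k$ is bounded on $\mathcal{G}$, then the problem is solvable exactly in polynomial time.
\item[(b)] Otherwise it is NP-hard, even for triangular H-matrices with $\|P\|_\infty\leq\frac12$.
\end{enumerate}
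\end{theorem}

\begin{proof}
(a) Fix $i$, and let $S=K\cup\{i\}$ and $N$ be as above. Then $A^c_{SN}=0$ and $A^c_{NN}$ is diagonal. Every member of $\iv{A}_{NN}$ is a diagonal block of a block triangular member of $\iv{A}$, so $\iv{A}_{NN}$ is regular. Scale the rows so that $A^c_{NN}=I$. Then $\rho(A^\Delta_{NN})<1$, since otherwise a Perron vector of $A^\Delta_{NN}$ would solve $\iv{A}_{NN}x=0$ by \eqref{eqOP}. So $\comp{\iv{A}_{NN}}=I-A^\Delta_{NN}$ has a nonnegative inverse, and \eqref{eqXi} is well defined.

Fix $x_S=s$ and put $g:=b^c_N-A^c_{NS}s$. The rows $N$ of \eqref{eqOP} read
$$
|x_N-g|\leq A^\Delta_{NN}|x_N|+A^\Delta_{NS}|s|+b^\Delta_N,
$$
while
$$
\xi(s)-|g|=A^\Delta_{NN}\xi(s)+A^\Delta_{NS}|s|+b^\Delta_N\geq0.
$$
These rows thus imply $|x_N|\leq\xi(s)$, and they are satisfied by $x_j=\sgn(g_j)\xi_j(s)$, $j\in N$. The rows $S$ of \eqref{eqOP} involve $x_N$ only through the term $A^\Delta_{SN}|x_N|$. Therefore $s$ extends to a point of $\Sigma$ if and only if
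\begin{align}\label{eqProj}
|A^c_{SS}s-b^c_S|\leq A^\Delta_{SS}|s|+A^\Delta_{SN}\xi(s)+b^\Delta_S.
\end{align}
The equations $s_j=0$, $j\in S$, and $A^c_{jS}s=b^c_j$, $j\in N$, define at most $n$ hyperplanes in a space of dimension at most $k+1$. They divide it into $\mathcal{O}(n^{k+1})$ closed full-dimensional cells. For bounded $k$, the cells can be listed in polynomial time by inserting the hyperplanes one by one and testing each cell by linear programming. On each cell, the right-hand side of \eqref{eqProj} is affine. Two linear programs per cell give the extreme values of $s_i$, and hence $\iv{\Sigma}_i$.

(b) First we find two families of patterns, one of which lies in $\mathcal{G}$. Take a graph in $\mathcal{G}$ with $k\geq2p^2$, and keep one outgoing arc at each vertex that has some. Either $p$ of the kept arcs have a common head and form a \emph{star}, or each vertex meets at most $p$ of them. In the latter case, a greedy choice gives $p$ pairwise disjoint arcs, a \emph{matching}. One of the two cases occurs for infinitely many $p$. By the closure properties, $\mathcal{G}$ contains all stars or all matchings, with any number of isolated vertices added.

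We reduce satisfiability to both families. Consider a formula in conjunctive normal form whose clauses are nonempty and have at most $c$ literals, where $c\geq3$ is fixed. For each clause, list the assignments of its variables that satisfy it, and represent each of them by the set $T$ of the literals that it makes true. Let $\nu$ be the length of the whole list, repetitions included. Put $\theta_T:=|T|-1\geq0$. Let $\lambda_T(s,s')$ be the sum of the $s_j$ over the variables $j$ that are positive in $T$, and of the $s'_j$ over those that are negated in $T$. The function
$$
f(s):=\sum_T\max\bigl(0,\lambda_T(s,e-s)-\theta_T\bigr)
$$
is convex, and at a zero-one vector it counts the satisfied clauses. Its maximum $f^*$ over the unit cube is therefore the largest number of simultaneously satisfiable clauses.

Both systems below contain the equations
$$
s_j=[0,1],\qquad z_T=\theta_T+[-1,1]\lambda_T(s,s'),
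$$
where each unknown in $\lambda_T$ gets its own coefficient $[-1,1]$. For $s,s'\geq0$, the numbers $\tau_T:=z_T-\theta_T$ range independently over $|\tau_T|\leq\lambda_T(s,s')$.

1) For matchings, add the equations
$$
s'_j=1-s_j,\qquad z'_T=z_T-2\theta_T,\qquad
x_0=\sum_T\bigl([-1,1]z_T+[-1,1]z'_T-2\theta_T\bigr).
$$
The only arcs are $s_j\to s'_j$ and $z_T\to z'_T$. Since
$$
|\tau_T+\theta_T|+|\tau_T-\theta_T|-2\theta_T=2\max(0,|\tau_T|-\theta_T),
$$
the largest value of $x_0$ for a given $s$ is $2f(s)$.

2) For stars, add instead
$$
s'_j=1+[-1,1]s_j,\qquad
x_0=\sum_T[-2,0]z_T-2\nu\sum_j(s_j+s'_j-1).
$$
All arcs end in $x_0$. We have $s'\geq e-s\geq0$. With $\sigma:=\sum_j(s_j+s'_j-1)\geq0$, it follows that $\lambda_T(s,s')\leq\lambda_T(s,e-s)+\sigma$. For given $s$ and $s'$, the largest value of $x_0$ is
$$
2\sum_T\max\bigl(0,\lambda_T(s,s')-\theta_T\bigr)-2\nu\sigma\leq2f(s),
$$
with equality for $s'=e-s$.

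In both systems, the maximum of $x_0$ is $2f^*$. Number the groups of unknowns $s,s',z,z',x_0$ by $0,\dots,4$. Each equation expresses one unknown through earlier groups, so the matrix is triangular with unit diagonal. Take a positive integer $R\geq2\|P\|_\infty$ of polynomial size, and divide the unknowns and the equations of the $d$th group by $R^d$. This keeps the pattern and the unit diagonal, and makes $\|P\|_\infty\leq\frac12$. The right endpoint of the last component of the hull is then $2f^*/R^4$.
\end{proof}

Section 3 of \cite{Hla2017} states that the formula of Theorem~\ref{thmNK} gives the hull for every H-matrix. Example~\ref{exGap} shows that it need not, and by part (b) no polynomial method does, unless $\mathrm{P}=\mathrm{NP}$.

Finally, we consider the factor $2^k$ in Proposition~\ref{propAlg}. The strong exponential time hypothesis \cite{ImpPat2001} says that for every $\varepsilon\in(0,1)$ there is $c$ such that satisfiability of formulas with $k$ variables and clauses of size at most $c$ cannot be decided in time $(2-\varepsilon)^k$ times a polynomial in the input length.

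\begin{proposition}
For rational systems of bit length $L$ with an H-matrix satisfying $\|P\|_\infty\leq\frac12$, the hull can be computed with absolute error $2^{-\ell}$ in time $2^k(L+\ell)^{\mathcal{O}(1)}$. Under the strong exponential time hypothesis, the base $2$ cannot be replaced by a smaller constant.
\end{proposition}

\begin{proof}
Run Algorithm~\ref{algEnd} with $\omega=(1+\|u\|_\infty)e$ and $\kappa=\frac12$. Then $m=\ell+L^{\mathcal{O}(1)}$ steps suffice. The coefficients of all affine pieces of $\Phi^y$ have a common denominator of polynomial length, so the lengths of the iterates remain polynomial.

For the lower bound, keep the notation of the previous proof and consider the system
$$
s_j=[0,1],\quad z_T=\lambda_T(s,e-s)-\theta_T,\quad
x_0=\sum_T\bigl(\lambda_T(s,e-s)-\theta_T\bigr)+\sum_T[-1,1]z_T.
$$
For fixed $c$ it has polynomial size. Only the unknowns $s_j$ have outgoing arcs, so $k$ is at most the number of variables of the formula. Since $z+|z|=2\max(0,z)$, the maximum of $x_0$ is $2f^*$. After the same scaling as before, $\|P\|_\infty\leq\frac12$, and an error smaller than $R^{-4}$ determines the integer $f^*$. A smaller base would thus decide satisfiability with that base for every $c$.
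\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

Keeping a single endpoint of selected components in the Gauss--Seidel iteration removes the need for the assumption $A^c=I_n$. For H-matrices, the resulting limit enclosure is never wider than those of Hlad\'{\i}k, of Ning and Kearfott, and of the Gauss--Seidel method. For strongly regular matrices, it is never wider than the hull after preconditioning by the midpoint inverse. Among the classes of midpoint patterns closed under taking subgraphs, those with boundedly many nonzero off-diagonal columns are exactly the ones for which the hull of regular systems is polynomially computable, unless $\mathrm{P}=\mathrm{NP}$.

We have not measured running times, and we make no claim of dominance over linear programming relaxations such as \cite{Bea1998}; a computational comparison remains to be done. The estimate \eqref{eqOver} suggests choosing $S$ by the largest terms $(ME)_{ij}u_j$ when $k$ is too large for Algorithm~\ref{algEnd}. An extension to parametric systems is left open.

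%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
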